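\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\trans}{\mathsf{T}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Proof of the Regret Bounds for Stochastic Shortest Path Problems with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vial, Parulekar, Shakkottai, and Srikant showed that linear stochastic shortest path problems can be learned with stationary policies. Over $K$ episodes, their regret scales as $\sqrt{K}$ given a fixed point oracle, and as $K^{5/6}$ in polynomial time. We give a short proof of both theorems, for the same algorithms and parameters. Two observations replace the original convergence analysis: the empirical Bellman operator preserves a convex set of optimistic vectors, and its iterates trace a short path. The proof also produces an exact fixed point and removes the dimension from the iteration bound.
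\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent pays a cost at every step until it reaches a goal. When states are too numerous to list, a standard remedy is linear function approximation (LFA), in which costs and transitions are linear in $d$ known features. \citet{vial} gave the first SSP algorithm for this model. Its policies are stationary, and each is derived from an \emph{optimistic approximate fixed point} (OAFP) of a least-squares Bellman operator $\hat{G}_t$. Their two main theorems are:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Statistical (their Theorem 1):} OAFPs exist, and any oracle that finds them gives regret $K^{1/2+\lambda}$, where $\lambda \in [0,\frac12)$ measures the oracle's tolerance.
\item \textit{Computational (their Theorem 2):} for $\lambda = \frac13$, iterating $\hat{G}_t$ is such an oracle.
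\end{itemize}

The obstacle in both is that $\hat{G}_t$ need not be monotone or contractive. The original proof therefore studies the iterates of a second, noiseless operator $U_t$. It finds their convergence rate through a maximum-determinant basis of the features, and then transfers the rate to $\hat{G}_t$. Together with the concentration and regret arguments, this takes 28 auxiliary statements and five results from the bandit and reinforcement learning literature.

{\bf Contributions:} We prove both theorems in full from four lemmas. The only outside tools are the Bellman equation and the three textbook facts stated in Section \ref{secPrelim}.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Existence from invariance:} Imposed action by action, optimism is a convex constraint, and $\hat{G}_t$ preserves it (Lemma \ref{lemInv}). This single fact gives an optimistic \emph{exact} fixed point and the optimism of all iterates.
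\item \textit{Termination from path length:} We bound the sum of the step lengths of the iteration by telescoping (Lemma \ref{lemPath}), so some step is short. No iterates of $U_t$, convergence rate, or special basis are needed. The iteration bound drops from $O(dt^{1/6})$ to $\lceil t^{1/6} \rceil + 1$.
\item \textit{Elementary statistics:} Concentration follows from Hoeffding's lemma on a single grid (Lemma \ref{lemConc}), without a self-normalized martingale theorem. The bonuses are summed with $\det(I+M) \geq 1 + \tr M$ (Lemma \ref{lemCost}), which replaces both the determinant-ratio lemma and the elliptical potential lemma.
\end{itemize}
We do not revisit Theorems 3 and 4 of \citet{vial}, which treat special cases under extra assumptions. Numbering refers to their arXiv version.

\subsection{Related work}

{\bf The original proof:} The model, algorithms, and theorem statements below are those of \citet{vial}. We also keep four of their ideas: the one-step optimism calculation, the telescoping of costs between policy updates, the use of the minimal cost to bound the total time, and the observation that clipping erases the error wherever the bonus is large.

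{\bf Later work on LFA:} \citet{chen} obtained $\sqrt{K}$ regret efficiently by a reduction to finite horizons. Their policies are non-stationary, so no fixed point arises, and their finite horizon analysis follows \citet{vial}. \citet{min} treated the different linear mixture model, and \citet{hong} and \citet{moulin} gave efficient algorithms for average and discounted rewards. These results concern other algorithms. We know of no earlier alternative proof of the two theorems.

{\bf Techniques:} Covering the optimistic value functions is due to \citet{jin}. Controlling least squares by a scalar exponential inequality and a net is a known alternative to the bound of \citet{abbasi}; see \citet{russo} and \citet{liang}. The determinant inequality is used in the same way by \citet{ruan}. Brouwer's theorem was applied to approximate value iteration by \citet{defarias}.

\section{Preliminaries} \label{secPrelim}

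{\bf Notation:} We write $[n] = \{1,\ldots,n\}$, $[\infty] = \N$, and $\|x\|_Y = \sqrt{x^\trans Y x}$. The clipping map $\Pi_b(x) = \min\{\max\{x,0\},b\}$ is nondecreasing and $1$-Lipschitz in each of $x$ and $b$. Inequalities between functions are pointwise.

{\bf SSP:} The state set $\S$ and action set $\A$ are finite, $c$ is the cost, and $P$ is the transition kernel. The state $s_{goal}$ is absorbing and free of cost. For $v : \S \to \R$, put $Pv(s,a) = \sum_{s'} P(s'|s,a) v(s')$.

\begin{ass}[Basic properties] \label{assReg}
Some stationary policy reaches $s_{goal}$ almost surely from every state, and $0 < c_{min} \leq c(s,a) \leq 1$ whenever $s \neq s_{goal}$.
\end{ass}

The optimal expected total cost $J^\star$ is then finite and satisfies the Bellman equation $J^\star(s) = \min_a Q^\star(s,a)$, where $Q^\star = c + PJ^\star$ \citep{bertsekas}. Let $B_\star = \max_s J^\star(s) \geq c_{min}$.

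\begin{ass}[Linearity] \label{assLin}
There are known vectors $\phi(s,a)$ and unknown vectors $\theta, \mu(s')$ in $\R^d$, $d \geq 2$, with $c(s,a) = \phi(s,a)^\trans \theta$ and $P(s'|s,a) = \phi(s,a)^\trans \mu(s')$ for $s \neq s_{goal}$. They satisfy $\phi(s_{goal},a) = 0$, $\|\phi(s,a)\|_2 \leq 1$, $\|\theta\|_2 \leq \sqrt{d}$, and $\|\sum_s v(s) \mu(s)\|_2 \leq \sqrt{d} \|v\|_\infty$ for every $v$.
\end{ass}

Both assumptions are in force throughout.

{\bf Regret:} Episode $k \in [K]$ starts at an arbitrary state $s_1^k \neq s_{goal}$ and ends at the goal. Steps are numbered across episodes, and $T \leq \infty$ is their total number. At step $t$, the agent plays $a_t$ in $s_t$ and moves to $s_t'$, whose law given the past is $P(\cdot|s_t,a_t)$. Thus $s_{t+1} = s_t'$ unless $s_t' = s_{goal}$. We abbreviate
\[
c_t = c(s_t,a_t), \qquad \phi_t = \phi(s_t,a_t), \qquad \xi_t(v) = v(s_t') - Pv(s_t,a_t),
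\]
and set all three to zero for $t > T$. The regret is $R(K) = \sum_{t=1}^T c_t - \sum_{k=1}^K J^\star(s_1^k)$.

{\bf Tools:} \emph{Hoeffding's lemma:} if $X$ has mean zero and lies in an interval of length $L$, then $\E e^X \leq e^{L^2/8}$. \emph{Azuma's inequality:} a sum of $n$ martingale differences with values in $[-L,L]$ exceeds $u > 0$ with probability at most $e^{-u^2/(2nL^2)}$. \emph{Brouwer's theorem:} a continuous map of a nonempty compact convex subset of $\R^d$ into itself has a fixed point. Section \ref{secExt} shows how to do without the last one.

\section{Optimistic fixed points} \label{secOAFP}

Fix $\delta \in (0,1)$ and deterministic numbers $\kappa_t \geq 9d$. The algorithm keeps a guess $B_t$ for $B_\star$, which starts at $B_0 = c_{min}$ and at each step either stays put or doubles. For $t \in [T]$, define
\begin{gather*}
\Lambda_t = I + \sum_{\tau=1}^t \phi_\tau \phi_\tau^\trans, \qquad \alpha_t = (B_t+1) \kappa_t \sqrt{\log(t (B_t+1) \kappa_t / \delta)}, \\
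f_t(s,w) = \min_{a \in \A} \Big( \phi(s,a)^\trans w - \alpha_t \|\phi(s,a)\|_{\Lambda_t^{-1}} \Big), \qquad g_t(s,w) = \Pi_{B_t}(f_t(s,w)), \\
\hat{G}_t w = \Lambda_t^{-1} \sum_{\tau=1}^t \phi_\tau \big( c_\tau + g_t(s_\tau',w) \big), \qquad U_t w = \theta + \sum_{s \in \S} g_t(s,w) \mu(s) .
\end{gather*}

\begin{defn}[OAFP]
An OAFP at time $t$ is a vector $w$ with $f_t(\cdot,w) \leq J^\star$ and $\|\hat{G}_t w - w\|_{\Lambda_t} \leq \alpha_t$.
\end{defn}

The eigenvalues of $\Lambda_t$ lie in $[1,t+1]$, and $\alpha_t \geq (B_t+1)\kappa_t$. Hence $\|\hat{G}_t w\|_2 \leq t(B_t+1) \leq t \alpha_t$, and the ball
\[
\mathcal{W}_t = \{ w \in \R^d : \|w\|_2 \leq 2t\alpha_t \}
\]
contains the range of $\hat{G}_t$ and every OAFP. Assumption \ref{assLin} gives $\|U_t w\|_2 \leq \sqrt{d}(B_t+1)$ and
\begin{equation} \label{eqU}
\phi(s,a)^\trans U_t w = c(s,a) + \sum_{s'} P(s'|s,a) g_t(s',w) \leq B_t + 1 .
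\end{equation}
(At $s_{goal}$, both sides of the equality vanish.) Our first lemma says that $\hat{G}_t$ is close to $U_t$. It holds however the agent chooses its actions from the past, and is proved in Appendix \ref{appConc}.

\begin{lem}[Concentration] \label{lemConc}
There is an event $\mathcal{E}$ with $\P(\mathcal{E}) \geq 1-\delta/2$ on which
\[
\|\hat{G}_t w - U_t w\|_{\Lambda_t} \leq (5d/\kappa_t) \alpha_t \leq \alpha_t \qquad \text{for all } t \in [T] \text{ and } w \in \mathcal{W}_t .
\]
\end{lem}

The constraint $f_t(\cdot,w) \leq J^\star$ need not be convex in $w$, because $f_t$ is a minimum. We strengthen it to a family of linear constraints:
\[
\mathcal{C}_t = \Big\{ w \in \mathcal{W}_t : \phi(s,a)^\trans w - \alpha_t \|\phi(s,a)\|_{\Lambda_t^{-1}} \leq Q^\star(s,a) \text{ for all } (s,a) \Big\} .
\]
By the Bellman equation, $f_t(\cdot,w) \leq J^\star$ for every $w \in \mathcal{C}_t$.

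\begin{lem}[Invariance] \label{lemInv}
On $\mathcal{E}$, for each $t \in [T]$, $\hat{G}_t$ maps $\mathcal{C}_t$ into itself. Consequently, $\mathcal{C}_t$ contains all the iterates $\hat{G}_t^n 0$ and a fixed point of $\hat{G}_t$. This fixed point is an OAFP.
\end{lem}
\begin{proof}
Let $w \in \mathcal{C}_t$. Then $g_t(\cdot,w) \leq \max\{f_t(\cdot,w),0\} \leq J^\star$. Lemma \ref{lemConc}, Cauchy-Schwarz, and \eqref{eqU} give
\[
\phi(s,a)^\trans \hat{G}_t w - \alpha_t \|\phi(s,a)\|_{\Lambda_t^{-1}} \leq \phi(s,a)^\trans U_t w \leq c(s,a) + PJ^\star(s,a) = Q^\star(s,a) ,
\]
so $\hat{G}_t w \in \mathcal{C}_t$. The set $\mathcal{C}_t$ is compact and convex and contains $0$, and $\hat{G}_t$ is continuous. Brouwer's theorem supplies the fixed point.
\end{proof}

\section{Regret with an oracle} \label{secRegret}

Algorithm \ref{algMain} is Algorithm 1 of \citet{vial}, written with one time index. The variable $m$ records the latest \emph{update time}. The original skips the bookkeeping after the last transition, which affects no action.

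\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Regret minimization \citep{vial}} \label{algMain}
Set $m = 0$, $w_0 = 0$, $\alpha_0 = 0$, $\Lambda_0 = I$, $B_0 = c_{min}$\;
\For{$t = 1,2,\ldots$ until $K$ episodes have ended}{
Play an action $a_t$ attaining the minimum in $f_m(s_t,w_m)$, and observe $c_t$ and $s_t'$\;
Set $B_t = 2B_{t-1}$ if $f_m(s_t',w_m) > B_{t-1}$, and $B_t = B_{t-1}$ otherwise\;
\If{$t = 1$, $s_t' = s_{goal}$, $B_t \neq B_{t-1}$, or $\det \Lambda_t \geq 2 \det \Lambda_m$}{
Obtain $w_t$ from the oracle and set $m = t$\;
}
}
\end{algorithm}

To define the process on all outcomes, we put $w_t = 0$ if a call returns nothing. In neither theorem does this happen on $\mathcal{E}$. The notation $\tilde{O}$ hides logarithmic factors and constants depending on $\lambda$.

\begin{thm}[General result] \label{thmRegret}
Let $9d \leq \kappa_t \leq \Psi t^\lambda \log(t+1)$ for all $t$, where $\Psi > 0$ and $\lambda \in [0,\frac12)$ are fixed. Run Algorithm \ref{algMain} with any oracle that returns an OAFP whenever there is one. Then, with probability at least $1-\delta$, an OAFP exists at every time $t \in [T]$, $T$ is finite, and
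\[
R(K) = \tilde{O} \Big( \big( B_\star^{\frac32+\lambda} + B_\star^{\frac12+\lambda} \big) d^{\frac12} \Psi (K/c_{min})^{\frac12+\lambda} + (B_\star+1)^{\frac{2}{1-2\lambda}} d^{\frac{1}{1-2\lambda}} \Psi^{\frac{2}{1-2\lambda}} c_{min}^{-\frac{1+2\lambda}{1-2\lambda}} \Big) .
\]
\end{thm}

For $\kappa_t = 9d$ and $B_\star \geq 1$, the bound reads $\tilde{O}(\sqrt{B_\star^3 d^3 K / c_{min}} + B_\star^2 d^3 / c_{min})$.

\begin{proof}[Proof sketch]
Existence is Lemma \ref{lemInv}. Between updates, the costs telescope against $f_m(\cdot,w_m)$, leaving a martingale and a sum of bonuses. The growth of $\det \Lambda_t$ controls the bonuses, so the first $n$ steps cost at most $\tilde{O}(n^{1/2+\lambda})$ more than the optimum. They also cost at least $c_{min} n$, which bounds $T$. Appendix \ref{appRegret} has the full proof.
\end{proof}

\section{Implementing the oracle} \label{secOracle}

The oracle proposed by \citet{vial} iterates $\hat{G}_t$ until it takes a short step.

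\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Computing an OAFP \citep{vial}} \label{algIter}
Starting from $x_0 = 0$, compute $x_n = \hat{G}_t x_{n-1}$ for $n = 1,2,\ldots$\;
At the first $n$ with $\|x_n - x_{n-1}\|_{\Lambda_t} \leq \alpha_t$, return $w_t = x_{n-1}$\;
\end{algorithm}

\begin{thm}[End-to-end algorithm] \label{thmEnd}
Let $B_\star \geq 1$ and $\kappa_t = 54 d t^{1/3}$, and run Algorithm \ref{algMain} with Algorithm \ref{algIter} as its oracle. Then, with probability at least $1-\delta$, a call at any time $t$ returns an OAFP after at most $\lceil t^{1/6} \rceil + 1$ iterations, and
\[
R(K) = \tilde{O} \Big( B_\star^{\frac{11}{6}} d^{\frac32} (K/c_{min})^{\frac56} + B_\star^6 d^9 c_{min}^{-5} \Big) .
\]
\end{thm}

\begin{proof}[Proof sketch]
The iterates are optimistic by Lemma \ref{lemInv}, so only termination is at issue. For each state $s$, the sequence $g_t(s,x_n)$ stays in $[0,B_t]$ and is almost nondecreasing. Its total variation over $t^{1/6}$ steps is therefore $O(B_t+1)$. The steps of the iteration are linear in the increments of these sequences, so the triangle inequality bounds their total length by $O((B_t+1)\sqrt{td})$. The shortest step passes the test. Appendix \ref{appOracle} has the full proof.
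\end{proof}

\begin{rem}[Why no rate is needed]
The original proof bounds the largest increment over all state-action pairs. A maximum does not telescope, which is why it needs a special basis. We bound each step by a weighted \emph{sum} of increments, with weights $\|\phi_\tau\|_{\Lambda_t^{-1}}$ that do not depend on $n$. We can then sum over $n$ one state at a time.
\end{rem}

\section{Extensions} \label{secExt}

Neither item below is needed for the theorems.

{\bf Avoiding Brouwer's theorem:} The map $v \mapsto g_t(\cdot,\theta + \sum_s v(s)\mu(s))$ is continuous and monotone, and it preserves $0 \leq v \leq J^\star$. Its iterates from $0$ thus increase to a fixed point $v$. The vector $w = \theta + \sum_s v(s)\mu(s)$ satisfies $w = U_t w \in \mathcal{W}_t$ and $f_t(\cdot,w) \leq J^\star$, so it is an OAFP on $\mathcal{E}$ by Lemma \ref{lemConc}. This is the OAFP of \citet{vial}, obtained without a convergence rate.

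{\bf Dependence on $d$:} Take $\kappa_t = 10 \max\{d,(d^2t)^{1/3}\}$ and $N = \lceil \sqrt{\kappa_t/(10d)} \rceil$ in Lemma \ref{lemPath}. Some step then has length at most $9(B_t+1) d \sqrt{10t/\kappa_t} \leq \alpha_t$, so Algorithm \ref{algIter} still returns OAFPs on $\mathcal{E}$. If $T < d$, the regret is at most $d$. Otherwise, the proof of Theorem \ref{thmRegret} applies for $n \geq d$ with $H = 10(B_\star+1)d^{7/6}$ and $p = 5/6$. The factors $d^{3/2}$ and $d^9$ in Theorem \ref{thmEnd} become $d^{7/6}$ and $d^7$.

\section{Conclusion}

The guarantees of \citet{vial} do not require value iteration to converge. An invariant convex set gives existence and optimism, and a bound on path length gives termination. Our argument does not decide whether Algorithm \ref{algIter} terminates quickly for $\kappa_t = \tilde{O}(d)$, which would give $\sqrt{K}$ regret in polynomial time.

\appendix

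\section{Proof of Lemma \ref{lemConc}} \label{appConc}

Fix $t \in \N$ and drop it from the subscripts. Let $r = t\kappa/\delta \geq 9dt$ and $D = (d+1)^2 \leq 9d^2/4$. The vector $z(v) = \sum_{\tau=1}^t \phi_\tau \xi_\tau(v)$ is linear in $v$, and $\|z(v)\|_2 \leq 2t\|v\|_\infty$. For $y \in \R^d$, $Y \in \R^{d \times d}$, and $b \in [0,1]$, let
\[
v_{y,Y,b}(s) = \Pi_b \Big( \min_a \big( \phi(s,a)^\trans y - \|Y\phi(s,a)\|_2 \big) \Big) \in [0,1] .
\]

{\bf Union bound:} Fix $x \in \R^d$ and $v : \S \to [0,1]$. Given the history up to $a_\tau$, the variable $2(\phi_\tau^\trans x) \xi_\tau(v)$ has mean zero and lies in an interval of length $2|\phi_\tau^\trans x|$. Since $\|x\|_\Lambda^2 \geq \sum_\tau (\phi_\tau^\trans x)^2$, applying Hoeffding's lemma for $\tau = t,\ldots,1$ gives $\E \exp(2x^\trans z(v) - \|x\|_\Lambda^2) \leq 1$.

Consider the grid of tuples $(x,y,Y,b)$ whose $D$ coordinates are multiples of $1/r$ in $[-r^2,r^2]$, with $b \in [0,1]$. It has at most $(2r^3+1)^D \leq r^{4D}$ points. By Markov's inequality, except with probability $r^{-D}$, every grid point satisfies
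\begin{equation} \label{eqGrid}
\|z\|_{\Lambda^{-1}}^2 - \|x - \Lambda^{-1}z\|_\Lambda^2 = 2x^\trans z - \|x\|_\Lambda^2 \leq 5D \log r, \qquad \text{where } z = z(v_{y,Y,b}) .
\end{equation}
Let $\mathcal{E}$ be the event that this holds for every $t$. It fails with probability at most $\sum_t (\delta/(18t))^2 \leq \delta/2$.

{\bf Rounding:} Assume $\mathcal{E}$, $t \leq T$, and $w \in \mathcal{W}$, and write $g = g(\cdot,w)$. Then
\[
g/(B+1) = v_{y,Y,b} \qquad \text{for} \qquad (y,Y,b) = (w, \alpha\Lambda^{-1/2}, B)/(B+1) .
\]
Because $B \leq 2^t$, we have $\log(r(B+1)) \leq \log r + 2t \leq r$. Each coordinate of $(y,Y,b)$ is therefore at most $2t\alpha/(B+1) \leq 2r^{3/2} \leq r^2$ in absolute value. Round these coordinates toward zero to the grid. This moves $v_{y,Y,b}$ by at most $(\sqrt{d}+d+1)/r \leq 3d/r$ in the supremum norm. Hence the vector $z$ of the rounded function satisfies $\|z - z(g)/(B+1)\|_2 \leq 6dt/r \leq 1$.

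Next, round $\Lambda^{-1}z$, whose norm is at most $2t$, to a grid vector $x$. Then $\|x - \Lambda^{-1}z\|_\Lambda^2 \leq (t+1)d/r^2 \leq 1$, so \eqref{eqGrid} gives $\|z\|_{\Lambda^{-1}}^2 \leq 5D\log r + 1 \leq 12d^2 \log r$.

Finally, \eqref{eqU} says that $c_\tau + g(s_\tau') = \phi_\tau^\trans Uw + \xi_\tau(g)$. Multiplying by $\phi_\tau$ and summing yields $\Lambda(\hat{G}w - Uw) = z(g) - Uw$. Therefore
\[
\|\hat{G}w - Uw\|_\Lambda \leq (B+1) \big( d\sqrt{12\log r} + 1 + \sqrt{d} \big) \leq 5d(B+1)\sqrt{\log r} \leq (5d/\kappa)\alpha ,
\]
as claimed. \qed

\section{Proof of Theorem \ref{thmRegret}} \label{appRegret}

Let $h_t = \min\{g_m(\cdot,w_m),B_\star\}$, where $m$ is the index used to choose $a_t$. This function is fixed before $s_t'$ is drawn, and $h_1 = 0$. By Azuma's inequality, the event
\[
\mathcal{F} = \Big\{ \sum_{t=1}^n \xi_t(h_t) \leq 2B_\star \sqrt{n\log(2n/\delta)} \text{ for all } n \in \N \Big\}
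\]
fails with probability at most $\sum_n (\delta/(2n))^2 \leq \delta/2$.

\begin{lem}[Cost of $n$ steps] \label{lemCost}
Suppose $\mathcal{E} \cap \mathcal{F}$ occurs and every call returns an OAFP. Then $B_t \leq 2B_\star$ for all $t \in [T]$. Moreover, if $n \in [T]$ and $K_n$ episodes have begun by time $n$, then
\begin{align*}
\sum_{t=1}^n c_t - \sum_{k=1}^{K_n} J^\star(s_1^k) \leq{} & 1 + B_\star \log_2 \frac{4B_\star(n+1)^d}{c_{min}} + 2B_\star\sqrt{n\log(2n/\delta)} \\
& + 3\sqrt{2nd\log(n+1)} \max_{m \in [n]} \alpha_m .
\end{align*}
\end{lem}

\begin{proof}
The guess doubles only if $B_{t-1} < f_m(s_t',w_m) \leq B_\star$, which proves the first claim. Optimism also gives $h_t = g_m(\cdot,w_m)$.

Split $\{2,\ldots,n\}$ into intervals $\mathcal{I}_m = \{m+1,\ldots,m'\}$, where $m \in [n-1]$ is an update time and $m'$ is the next update time or $n$, whichever is earlier. Lemma \ref{lemConc} and the definition of an OAFP give $\|U_m w_m - w_m\|_{\Lambda_m} \leq 2\alpha_m$. For $t \in \mathcal{I}_m$, \eqref{eqU} and the choice of $a_t$ now yield
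\[
c_t + h_t(s_t') - \xi_t(h_t) = \phi_t^\trans U_m w_m \leq f_m(s_t,w_m) + 3\alpha_m \|\phi_t\|_{\Lambda_m^{-1}} .
\]
If $t < m'$, no update occurs at $t$. Then $s_{t+1} = s_t'$ and $f_m(s_t',w_m) \leq B_m$, so $f_m(s_{t+1},w_m) \leq h_t(s_t')$. For $t = m'$ we use $h_t \geq 0$. Summing, and using $f_m(\cdot,w_m) \leq J^\star$ for the one remaining term, we get
\begin{equation} \label{eqInterval}
\sum_{t \in \mathcal{I}_m} c_t \leq J^\star(s_{m+1}) + \sum_{t \in \mathcal{I}_m} \xi_t(h_t) + 3\alpha_m \sum_{t \in \mathcal{I}_m} \|\phi_t\|_{\Lambda_m^{-1}} .
\end{equation}
Add \eqref{eqInterval} over $m$ and include $c_1 \leq 1$. The event $\mathcal{F}$ bounds the middle terms, and two sums remain.

{\bf Starting states:} If $s_m' = s_{goal}$, then $s_{m+1}$ begins an episode, so these terms $J^\star(s_{m+1})$ total at most $\sum_{k \leq K_n} J^\star(s_1^k)$. At any other update time $m > 1$, the product $B_m \det\Lambda_m$ has at least doubled since the preceding update. This product is nondecreasing and lies in $[c_{min}, 2B_\star(n+1)^d]$. Counting $m = 1$, there are at most $\log_2(4B_\star(n+1)^d/c_{min})$ other terms, each at most $B_\star$.

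{\bf Bonuses:} For positive semidefinite $M$, expanding the product of eigenvalues gives $\det(I+M) \geq 1 + \tr M$. Taking $M = \Lambda_m^{-1/2}(\Lambda_j - \Lambda_m)\Lambda_m^{-1/2}$ with $m \leq j \leq m'$, we find
\[
1 + \sum_{t=m+1}^j \|\phi_t\|_{\Lambda_m^{-1}}^2 \leq \frac{\det\Lambda_j}{\det\Lambda_m} .
\]
At $j = m'-1$ the ratio is below $2$, and each summand is at most $1$, so $\sigma_m = \sum_{t \in \mathcal{I}_m} \|\phi_t\|_{\Lambda_m^{-1}}^2 \leq 2$. Taking $j = m'$ then gives $\sigma_m \leq 2\log(1+\sigma_m) \leq 2\log(\det\Lambda_{m'}/\det\Lambda_m)$. These bounds telescope to $\sum_m \sigma_m \leq 2d\log(n+1)$. Cauchy-Schwarz gives the last term of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmRegret}]
Work on $\mathcal{E} \cap \mathcal{F}$, which has probability at least $1-\delta$. By Lemma \ref{lemInv}, an OAFP exists at every $t \in [T]$, so every call returns one and Lemma \ref{lemCost} applies. Put
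\[
p = \tfrac12 + \lambda, \qquad H = (B_\star+1)\sqrt{d}\,\Psi, \qquad \ell_n = \log(Hn/(c_{min}\delta)) .
\]
The bounds on $\kappa_t$ and $B_t$ give $\Psi \geq 9d$ and $\max_{m \in [n]} \alpha_m = O((B_\star+1)\Psi n^\lambda \ell_n^{3/2})$. The right side in Lemma \ref{lemCost} is thus at most $CHn^p\ell_n^2$ for an absolute constant $C$. Hence $c_{min}n \leq KB_\star + CHn^p\ell_n^2$. One of these two terms is at least $c_{min}n/2$, so
\begin{equation} \label{eqTime}
n \leq \max \Big\{ 2KB_\star/c_{min},\ (2CH\ell_n^2/c_{min})^{1/(1-p)} \Big\} \qquad \text{for all } n \in [T] .
\end{equation}
The right side is polylogarithmic in $n$, so $T$ is finite. Taking logarithms at $n = T$ gives $\ell_T = O(\log(KH/(c_{min}\delta)) + \log\ell_T)$, and thus $\ell_T = O(\log(KH/(c_{min}\delta)))$. Applying Lemma \ref{lemCost} and \eqref{eqTime} at $n = T$, we conclude
\[
R(K) \leq CHT^p\ell_T^2 = \tilde{O} \Big( H(KB_\star/c_{min})^p + H^{\frac{1}{1-p}} c_{min}^{-\frac{p}{1-p}} \Big) .
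\]
Substituting $H$ and $p$ gives the stated bound.
\end{proof}

\section{Proof of Theorem \ref{thmEnd}} \label{appOracle}

\begin{lem}[Path length] \label{lemPath}
On $\mathcal{E}$, if $t \in [T]$ and $\kappa_t \geq 10d$, the iterates $x_n = \hat{G}_t^n 0$ satisfy
\[
\sum_{n=1}^N \|x_{n+1} - x_n\|_{\Lambda_t} \leq (B_t+1)\sqrt{td}\, \Big( 1 + \frac{20dN^2}{\kappa_t} \Big) \qquad \text{for all } N \in \N .
\]
\end{lem}

\begin{proof}
Drop $t$ from the subscripts. Let $q = 5d/\kappa \leq \frac12$ and $\eta = 2q(B+1)$, and put $v_n = g(\cdot,x_n)$ and $u_n = g(\cdot,Ux_n)$.

{\bf One step:} We claim that $\|v_{n+1} - u_n\|_\infty \leq \eta$. Clipping commutes with the minimum over actions. It therefore suffices to compare $\Pi_B(\phi^\trans x_{n+1} - \beta)$ with $\Pi_B(\phi^\trans Ux_n - \beta)$ for each $\phi = \phi(s,a)$, where $\beta = \alpha\|\phi\|_{\Lambda^{-1}}$. By Lemma \ref{lemConc}, the two arguments differ by at most $q\beta$. If $\beta \leq 2(B+1)$, this is at most $\eta$. Otherwise, by \eqref{eqU}, both arguments are at most $B + 1 - \beta/2 < 0$, and both are clipped to zero.

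{\bf Almost monotonicity:} We show by induction that $v_{n+1} \geq v_n - 2n\eta$. For $n = 0$, this holds because $v_0 = 0$. If it holds for $n$, then \eqref{eqU} gives $u_{n+1} \geq u_n - 2n\eta$, and so
\[
v_{n+2} \geq u_{n+1} - \eta \geq u_n - (2n+1)\eta \geq v_{n+1} - 2(n+1)\eta .
\]
It follows that $|v_{n+1} - v_n| \leq v_{n+1} - v_n + 4n\eta$. Telescoping, we obtain for every state $s$
\begin{equation} \label{eqVar}
\sum_{n=1}^N |v_n(s) - v_{n-1}(s)| \leq B + 2N^2\eta \leq (B+1)(1 + 20dN^2/\kappa) .
\end{equation}

{\bf Summing the steps:} The definition of $\hat{G}$ and the triangle inequality give
\[
\|x_{n+1} - x_n\|_\Lambda = \Big\| \sum_{\tau=1}^t \phi_\tau \big( v_n(s_\tau') - v_{n-1}(s_\tau') \big) \Big\|_{\Lambda^{-1}} \leq \sum_{\tau=1}^t \|\phi_\tau\|_{\Lambda^{-1}} \, |v_n(s_\tau') - v_{n-1}(s_\tau')| .
\]
Since $\sum_\tau \|\phi_\tau\|_{\Lambda^{-1}}^2 = \tr(I - \Lambda^{-1}) \leq d$, the weights $\|\phi_\tau\|_{\Lambda^{-1}}$ total at most $\sqrt{td}$. Sum over $n \in [N]$ and apply \eqref{eqVar} at each $s_\tau'$.
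\end{proof}

\begin{proof}[Proof of Theorem \ref{thmEnd}]
Work on $\mathcal{E} \cap \mathcal{F}$, and take $N = \lceil t^{1/6} \rceil \leq 2t^{1/6}$. Then $20dN^2/\kappa_t \leq 2$, so by Lemma \ref{lemPath} some $n \in [N]$ has
\[
\|x_{n+1} - x_n\|_{\Lambda_t} \leq 3(B_t+1)\sqrt{td}/N \leq 3(B_t+1)\sqrt{d}\,t^{1/3} \leq \alpha_t .
\]
Algorithm \ref{algIter} thus stops within $N+1$ iterations. Its output passes the fixed point test and lies in $\mathcal{C}_t$ by Lemma \ref{lemInv}, so it is an OAFP. This is all that Appendix \ref{appRegret} requires of the oracle on $\mathcal{E} \cap \mathcal{F}$. The bound proved there, with $\lambda = \frac13$ and $\Psi = 54d/\log 2$, is the stated regret bound when $B_\star \geq 1$.
\end{proof}

\end{document}
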